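\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}

\title{\textbf{A Reconstruction Threshold for Clouded Representatives in Distributed Support Vector Machines}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed support vector machines (SVMs) can be trained by exchanging clouded representatives, which are weighted probability distributions that stand in for local observations. We ask how accurately such a summary can reproduce the lifted hinge risk of $n$ observations in $\R^d$ before it discloses the observations themselves.

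For nearly orthogonal, well-spread data with $d\le n\le\operatorname{poly}(d)$, the answer is $\sqrt{d/n}$, up to constants. Any summary whose error on a fixed ball of classifiers is a small multiple of $\sqrt{d/n}$ determines $99\%$ of the observations to within $1\%$. This follows from a stability inequality: the Wasserstein distance between two such datasets is at most $C\sqrt n$ times the distance between their lifted risks on the unit ball. We also show that a sufficiently small linear number of clouds cannot cross the threshold, even if the clouds are arbitrary log-concave distributions. In the worst case, clouds therefore approximate no faster than points.

Gaussian samples show that these results are sharp. One cloud that ignores the data attains error $O(\sqrt{d/n})$, and $cn$ optimized clouds improve on it by at most a constant factor. Accuracy $\delta$ below the threshold costs $nd\,\{\log_2(\sqrt{d/n}/\delta)+O(1)\}$ bits.
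\end{abstract}

\section{Introduction}

In distributed learning, a node usually cannot send its observations to the other nodes. Representative Learning sends a small pseudo-dataset, which the recipient inserts into its own objective. The pseudo-dataset is expected to be compact, to reproduce the sender's empirical risk, and to keep the raw observations local.

Casey, Wang and Li (2026) apply this idea to SVMs. They lift each observation to a Gaussian cloud and summarize each node-class group by another Gaussian cloud. The summary is frozen while the recipient takes several gradient steps. Their convergence guarantee accordingly rests on a gradient approximation that holds uniformly over a ball of classifiers, and they bound the approximation error by the diameter of the group. In high dimension, however, typical observations are all far apart, so subdividing a group hardly reduces its diameter.

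One might hope that richer clouds would help, since a covariance matrix has about $d^2/2$ parameters and a general cloud has infinitely many. One might also worry that an accurate summary no longer keeps anything local. Both concerns lead to the same question. \emph{How accurate can a frozen summary be before it must be as large as the data and must reveal the data?} We show that both events occur at accuracy of order $\sqrt{d/n}$.

The paper makes four contributions.
\begin{enumerate}[label=(\roman*)]
\item We prove that regular data are a Lipschitz function of their lifted risk, with the optimal constant $O(\sqrt n)$. A local version gives reconstruction from any fixed ball of classifiers (Theorem~\ref{thm:stab} and Corollary~\ref{cor:rec}).
\item We prove that crossing the threshold takes $\Omega(n)$ log-concave clouds, and we determine the minimax error of $N$ clouds (Theorem~\ref{thm:cloud} and Corollary~\ref{cor:minimax}).
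\item We show that for Gaussian data the best error has the same order for all $1\le N\le cn$ (Proposition~\ref{prop:sharp}).
\item We determine the number of bits needed to communicate the lifted risk of a Gaussian sample, at every accuracy, to within $O(1)$ bits per data coordinate (Theorem~\ref{thm:bits}).
\end{enumerate}

\section{Background and Literature Review}

\subsection{Representatives, Coresets and Sketches}

Clouded representatives were introduced for quantile regression by Li and Wang (2026) and adapted to the hinge loss by Casey, Wang and Li (2026). Both papers give upper bounds for specific constructions in terms of within-group dispersion.

Point summaries of the hinge risk are closely related to $\ell_1$ subspace embeddings, since $a_+=(|a|+a)/2$. Li, Lin and Woodruff (2023) treat fixed dimension. In high dimension, $O(d/\delta^2)$ points suffice for relative $\ell_1$ error $\delta$ (Reis and Rothvoss, 2026). Improving on Li, Wang and Woodruff (2021), Li (2026) proves that $d/\delta^2$ points are necessary up to logarithms. He deduces this from a lower bound of $\Omega(d^2/(\delta^2\log^4(1/\delta)))$ bits for specially designed matrices. This is the closest lower bound to ours. A counting argument of this kind can certify only about $1/\delta^2$ Gaussian clouds, and it says nothing about nonparametric clouds. Our bound applies to all log-concave clouds, to each individual regular dataset, and to the smooth lifted loss.

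\subsection{Reconstruction from Projections}

Dinur and Nissim (2003) showed that counting queries answered with error $o(n^{-1/2})$ reveal almost all of $n$ secret bits. Kasiviswanathan, Rudelson and Smith (2013) extended such attacks to releases derived from classifiers and $M$-estimators. These attacks recover one sensitive attribute when the others are known. Here whole records are recovered, none of their attributes is known beforehand, and the tolerated error is larger by a factor $\sqrt d$.

The hinge risk depends only on one-dimensional projections, so our question is also a quantitative Cram\'er--Wold problem. For arbitrary measures with $n$ atoms, Doss, Wu, Yang and Zhou (2023) bound the Wasserstein distance by $n^2\sqrt d$ times the max-sliced distance. Under a nearest-atom condition, Niles-Weed and Shkrob (2026) obtain the factor $CK\sqrt d$, even for the averaged sliced distance, where $K$ can be as large as $n$. For regular data, an assumption these papers do not make, we obtain $C\sqrt n$ for the max-sliced distance. We use only hinge test functions and allow Gaussian smoothing.

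Our method borrows several ideas. Gaining a square-root factor by combining many weakly dependent signs goes back to the Riesz products of Hal\'asz (1981). Vanishing moments are used to decouple nearly orthogonal directions by Diakonikolas, Kane and Stewart (2017). Directions in which a Gaussian sample looks non-Gaussian are studied by Bickel, Kur and Nadler (2018). The density argument in Proposition~\ref{prop:test} follows the pattern of Cybenko (1989).

\section{Limits of Frozen Representatives}

\subsection{Lifted Risk and Regular Data}

Consider one node-class group $X=(x_1,\dots,x_n)$ in $\R^d$, with common label $y\in\{-1,1\}$. For a finite signed measure $\nu$ with a finite first moment, define the risk and the score at $\theta=(w,b)$ by
\[
R_\nu(\theta)=\int\bigl(1-y(w\cdot x+b)\bigr)_+\,d\nu(x),\qquad
S_\nu(\theta)=-y\int(x,1)\,\mathbf 1\{y(w\cdot x+b)<1\}\,d\nu(x).
\]
The lifted data measure is $\mu_X=n^{-1}\sum_i\mathcal N(x_i,\Sigma)$. We write $R_X$ and $S_X$ for its risk and score. Thus $R_X$ is the lifted hinge risk, and $\Sigma=0$ gives the ordinary hinge risk.

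Fix $A\ge10$ and put $u_i=x_i/\|x_i\|$ and $\gamma=d^{-1/A}$. We call $X$ \emph{regular} if $d\le n\le d^A$ and
\begin{equation}\label{eq:regular}
\frac1A\le\frac{\|x_i\|}{\sqrt d}\le A,\qquad
|u_i\cdot u_j|\le\gamma\quad(i\ne j),\qquad
\sum_iu_iu_i^\top\preceq\frac{An}{d}I.
\end{equation}
A standard Gaussian sample with $d\le n\le d^A$ is regular with probability tending to one. Indeed, its norms are $(1+o(1))\sqrt d$, its cosines are $O(\sqrt{\log d/d})$, and its data matrix has operator norm at most $3\sqrt n$.

Throughout, $0\preceq\Sigma\preceq AI$, and $\mathcal U$ is a closed ball of radius $r\in[1/A,A]$ about an anchor $\theta_0=(w_0,b_0)$ with $\|\theta_0\|\le A$. All bounds in this section are uniform in $\Sigma$ and $\theta_0$, which may therefore depend on the data. Additive constants do not affect optimization, so we measure errors by
\[
\|f\|_{\mathcal U}=\sup_{\theta\in\mathcal U}|f(\theta)-f(\theta_0)|.
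\]
Integrating the score along segments gives
\begin{equation}\label{eq:score}
\|R_X-R_\nu\|_{\mathcal U}\le r\sup_{\mathcal U}\|S_X-S_\nu\|.
\end{equation}
The supremum on the right is the frozen gradient discrepancy of Casey, Wang and Li (2026).

\paragraph{Conventions.}
Constants $c,C>0$ depend only on $A$ and on the fixed parameters of the statement at hand, and $d$ is sufficiently large in terms of these. We write $\hat v=v/\|v\|$, with $\hat0=0$, and $\|f\|_{C^1(O)}=\sup_O(|f|+\|\nabla f\|)$. The dot product is bilinear on $\mathbb C^d$. We use \emph{Landau's inequality} in the following form, which is Taylor's formula with step $\sqrt\alpha$. If $|f|\le\alpha\le1$ and the second directional derivatives of $f$ are bounded by $C$ on the $1$-neighborhood of $O$, then $\|f\|_{C^1(O)}\le C'\sqrt\alpha$.

In the rest of this section $X$ is regular and $k_0=\lfloor4A^2\rfloor+1$.

\begin{lemma}[Power sums]\label{lem:power}
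For $v\in\mathbb C^d$ and $q\ge k_0$, we have $\sum_i|u_i\cdot v|^q\le3\|v\|^q$.
\end{lemma}

\begin{proof}
Let $\|v\|=1$. The Gram matrix of any $\lfloor1/\gamma\rfloor$ of the $u_i$ has norm at most $2$. Hence the $\lfloor1/\gamma\rfloor$ largest values of $|u_i\cdot v|^2$ sum to at most $2$, and each remaining value is at most $4\gamma$. The sum is therefore at most $2+d^A(4\gamma)^{k_0/2}\le3$.
\end{proof}

\subsection{Test Functions Built from Risk Values}

We want to extract from the risk the integrals of polynomials of the form
\begin{equation}\label{eq:P}
P(v)=\sum_{i=1}^n(u_i\cdot v)^k\,(e_i\cdot v),\qquad e_i\in\R^d,\quad\|e_i\|\le1 .
\end{equation}
For large $k$, the $i$th term is concentrated near the line through $x_i$, where it reads off the coordinate $e_i$. The next proposition obtains all $n$ terms together at a cost of $\sqrt{n/d}$. The idea is to move a Gaussian vector by about $\pm\sqrt{d/n}$ along every $u_i$. The total displacement is $O(\sqrt d)$, and each sign can be biased so as to probe one observation.

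\begin{proposition}[Fourier synthesis]\label{prop:fourier}
Fix an integer $k\ge k_0+2$ and $\eta>0$. For every $P$ as in \eqref{eq:P}, there is a complex measure $\rho$ on $\{\|\zeta\|\le10\sqrt d\}$, of total variation at most $C\sqrt{n/d}$, such that $\widehat\rho(v)=\int e^{\ii\zeta\cdot v}d\rho(\zeta)$ satisfies
\[
\bigl\|\widehat\rho(v)-e^{-2\|v\|^2}P(v)\bigr\|_{C^1(\R^d)}\le\eta .
\]
The constant $C$ does not depend on the $e_i$.
\end{proposition}

\begin{proof}
\emph{Step 1: construction.} Put $q=k-1$. We will choose $h\in(0,1/k]$ small, then $\epsilon_0\le A^{-1/2}$ small, and then $d$ large. Set
\[
\epsilon=\epsilon_0\sqrt{d/n}\in[d^{-A},\epsilon_0],\qquad\Gamma=\epsilon^2\sum_iu_iu_i^\top\preceq I .
\]
Expand $\sin^q(hx)=\sum_lc_le^{\ii\varpi_lx}$. Then $\sum_l|c_l|=1$, $|\varpi_l|\le1$, and $\sum_lc_l\varpi_l^j=0$ for $0\le j<q$. The function
\[
g(x)=\tfrac12\sum_lc_l\,e^{\varpi_l^2/2}e^{\ii\varpi_lx}
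\]
is real and satisfies $|g|\le1$.

Let $z,z'\sim\mathcal N(0,I)$ and $z''\sim\mathcal N(0,2I-\Gamma)$ be independent. Given these, draw independent signs $s_i$ with means $g(u_i\cdot z)\sin(h\,e_i\cdot z')$, and put
\[
Z=z+z'+z''+\epsilon\sum_is_iu_i .
\]
Define $Z^\circ$ in the same way from uniform signs $s^\circ$ that are independent of everything else. Let $F(v)=\E e^{\ii v\cdot Z}-\E e^{\ii v\cdot Z^\circ}$.

\emph{Step 2: the signs are nearly independent.} Let $p$ be the largest even integer not exceeding $\gamma^{-1/2}$, and let $D=\gamma^{-1/4}$. Since $q>4A^2$, we have $nD^{-q}\to0$. For $v\in\mathbb C^d$ with $\|\operatorname{Im}v\|\le1$, write $a_i=u_i\cdot v$ and
\[
m_S(v)=\E\Bigl[e^{\ii v\cdot(z+z')}\prod_{i\in S}s_i\Bigr].
\]
We claim that for $|S|\le p$,
\begin{equation}\label{eq:mS}
|m_S(v)|\le e\prod_{i\in S}B_i,\qquad B_i=e^{2\|v\|+2}\bigl(D^{-q}+|u_i\cdot\hat v|^q\bigr).
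\end{equation}

The expectation factors into a $z$-part and a $z'$-part. The $z'$-part has modulus at most $\E|e^{\ii v\cdot z'}|\le e^{1/2}$. By the formula for the Gaussian characteristic function, the $z$-part equals
\[
2^{-|S|}e^{-v\cdot v/2}\,\mathcal L^{\otimes S}f,\qquad
f(\omega)=\exp\Bigl(-\sum_{i\in S}\omega_ia_i-\sum_{i<j\in S}\omega_i\omega_j\,u_i\cdot u_j\Bigr),
\]
where $\mathcal L$ sends a function $f_1$ of one variable to $\sum_lc_lf_1(\varpi_l)$. This functional annihilates monomials of degree below $q$ and has modulus at most $1$ on all other monomials.

Consider the polydisc with radii $r_i=2\min(D,|u_i\cdot\hat v|^{-1})\ge2$. On it,
\[
|f|\le\exp\bigl(2\|v\||S|+2|S|^2D^2\gamma\bigr)\le e^{(2\|v\|+2)|S|}.
\]
Cauchy's estimates for the Taylor coefficients of $f$ give $|\mathcal L^{\otimes S}f|\le\sup|f|\prod_{i\in S}2r_i^{-q}$. Since $|e^{-v\cdot v/2}|\le e^{1/2}$, this proves \eqref{eq:mS}. By Lemma~\ref{lem:power},
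\begin{equation}\label{eq:B}
\sum_iB_i\le4e^{2\|v\|+2}.
\end{equation}

At $v=0$, \eqref{eq:mS} gives $\sum_{|S|\le p}|m_S(0)|\le e\exp(e^2nD^{-q})\le3$. The Walsh coefficients of a nonnegative function on the cube are bounded by its mean. Hence
\begin{equation}\label{eq:transfer}
\E Q(s)\le3\,\E Q(s^\circ)\quad\text{for every polynomial $Q\ge0$ of degree at most $p$.}
\end{equation}
In particular, $Z$ and $Z^\circ$ have bounded second moments in every unit direction. Comparing uniform signs with Gaussians, we also get $\E\|\epsilon\sum_is_iu_i\|^p\le3(\pi d)^{p/2}$. The Gaussian part of $Z$ has covariance at most $4I$, so
\begin{equation}\label{eq:tail}
(\E\|Z\|^p)^{1/p}\le5\sqrt d,\qquad(\E\|Z^\circ\|^p)^{1/p}\le5\sqrt d .
\end{equation}

\emph{Step 3: a truncated expansion.} Put $L=(\log(1/\epsilon))^{2/3}$ and
\[
\Omega=\{v\in\mathbb C^d:\|\operatorname{Re}v\|\le L+2,\ \|\operatorname{Im}v\|\le1\}.
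\]
Then $e^{CL}=\epsilon^{-o(1)}$ as $\epsilon\to0$, and $e^{CL}\le d^{o(1)}$ as $d\to\infty$. Let $W(s)=\epsilon\sum_ia_is_i$. The Walsh coefficients of $e^{\ii W}$ are
\[
\psi_S(v)=\prod_{i\in S}\ii\sin(\epsilon a_i)\prod_{j\notin S}\cos(\epsilon a_j).
\]
Define the entire function
\[
\widetilde F(v)=e^{-v\cdot(2I-\Gamma)v/2}\sum_{1\le|S|<p}m_S(v)\psi_S(v).
\]

On $\Omega$, the prefactor has modulus at most $e$. Since $|\cos x|\le e^{(\operatorname{Im}x)^2/2}$ and $\Gamma\preceq I$, we also have $|\psi_S|\le e^{1/2}(2\epsilon\|v\|)^{|S|}$. By \eqref{eq:mS} and \eqref{eq:B}, the terms with $|S|=j$ have total modulus at most $C(\epsilon^{1-o(1)})^j/j!$. Thus $|\widetilde F|\le1$ on $\Omega$, and the terms with $|S|\ge2$ contribute at most $\epsilon^{2-o(1)}$.

For singletons, direct calculation gives
\begin{align*}
m_{\{i\}}(v)&=\tfrac12\ii^k\,e^{-v\cdot v-h^2\|e_i\|^2/2}\sinh^q(ha_i)\sinh(h\,e_i\cdot v),\\
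\psi_{\{i\}}(v)&=\ii\tan(\epsilon a_i)\prod_j\cos(\epsilon a_j)=\ii\epsilon a_i\,e^{-v\cdot\Gamma v/2}\bigl(1+O(\epsilon^2L^4)\bigr).
\end{align*}
The second line uses $\sum_j|\epsilon a_j|^4\le\epsilon^2\|v\|^4$. Put $c_*=\frac12\ii^{k+1}\epsilon h^k$ and
\[
Q_h(v)=e^{-2v\cdot v}\sum_ie^{-h^2\|e_i\|^2/2}\,a_i\Bigl(\frac{\sinh(ha_i)}h\Bigr)^q\,\frac{\sinh(h\,e_i\cdot v)}h .
\]
We have shown that $|\widetilde F-c_*Q_h|\le\epsilon^{2-o(1)}$ on $\Omega$. By Cauchy's estimate, the same bound holds in $C^1$ on the real ball of radius $L$.

For real $v$, the $i$th summand in $Q_h$ is $a_i^k(e_i\cdot v)(1+\Delta_i(v))$, where $|\Delta_i|+\|\nabla\Delta_i\|\le Che^{C\|v\|}$. Lemma~\ref{lem:power} therefore gives
\begin{equation}\label{eq:Qh}
|Q_h-e^{-2\|v\|^2}P|+\|\nabla(Q_h-e^{-2\|v\|^2}P)\|\le Che^{-\|v\|^2}.
\end{equation}

\emph{Step 4: removing the truncation.} Let $v$ be real with $\|v\|\le L+1$. We have
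\[
F(v)=e^{-v\cdot(2I-\Gamma)v/2}\Bigl(\E\bigl[e^{\ii v\cdot(z+z')}e^{\ii W(s)}\bigr]-m_\emptyset\psi_\emptyset\Bigr).
\]
Replace $e^{\ii W}$ by its Taylor polynomial of degree $p-1$. The pointwise error is at most $W^p/p!$, and
\[
\E W(s^\circ)^p/p!\le\tau_p:=(e\|v\|^2/p)^{p/2}.
\]
The replacement changes the expectation by at most $3\tau_p$, by \eqref{eq:transfer}. It changes each Walsh coefficient by at most $\tau_p$, and leaves no nonzero coefficient of order $p$ or more. Hence
\[
|F-\widetilde F|\le\Bigl(3+\sum_{|S|<p}|m_S|\Bigr)\tau_p\le\exp(d^{o(1)})\,\tau_p\le e^{-p}.
\]
The second directional derivatives of $F$ are bounded by the second-moment bound, and those of $\widetilde F$ by Cauchy's estimate. Landau's inequality gives $\|F-\widetilde F\|_{C^1}\le Ce^{-p/2}\le\epsilon^2$ on the ball of radius $L$.

For real $\|v\|\ge L$, both $F$ and $Q_h$, together with their gradients, are at most $C(1+\|v\|)e^{-\|v\|^2/2}\le\epsilon^2$. For $F$ this follows from the Gaussian prefactor, and for $Q_h$ from \eqref{eq:Qh} and Lemma~\ref{lem:power}. Altogether, for small $\epsilon_0$,
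\[
\|F-c_*Q_h\|_{C^1(\R^d)}\le\epsilon^{3/2}.
\]

\emph{Step 5: conclusion.} Let $\rho$ be the restriction of $(\operatorname{Law}Z-\operatorname{Law}Z^\circ)/c_*$ to the ball of radius $10\sqrt d$. Its total variation is at most $4/(\epsilon h^k)=C\sqrt{n/d}$. By \eqref{eq:tail}, the restriction changes $F$ by at most $C\sqrt d\,2^{-p}\le\epsilon^2$ in $C^1$. The total error is thus at most $Ch+4\sqrt{\epsilon_0}\,h^{-k}$, which is below $\eta$ for suitable $h$ and $\epsilon_0$.
\end{proof}

We next pass from Fourier integrals to values of the hinge risk on $\mathcal U$. Introduce the coordinates
\[
\xi(x)=\bigl(x/\sqrt d,\ \beta(x)\bigr),\qquad\beta(x)=1-y(w_0\cdot x+b_0),
\]
and the shell $\mathcal A=\{(v,\beta):1/(2A)\le\|v\|\le2A\}$. For a function $T$ on $\R^{d+1}$ and $G\sim\mathcal N(0,\Sigma)$, put
\[
T^\Sigma(v,\beta)=\E\,T(v+G/\sqrt d,\ \beta-y\,w_0\cdot G).
\]
Then $\int T\circ\xi\,d\mu_X=n^{-1}\sum_iT^\Sigma(\xi(x_i))$.

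\begin{proposition}[Local test functions]\label{prop:test}
Fix integers $k\ge k_0+2$ and $j\ge1$, a real $\kappa\in C_c^\infty(\R)$, and $\eta>0$. For every $P$ as in \eqref{eq:P}, there is a bounded real $C^1$ function $T$ with the following properties, where $C$ does not depend on the $e_i$.
\begin{enumerate}[label=(\alph*)]
\item $|\int T\circ\xi\,d\nu|\le C\sqrt{n/d}\,\|R_\nu\|_{\mathcal U}$ for every finite signed $\nu$ with a finite first moment.
\item $\|T^\Sigma-\kappa(\beta)\|v\|^{-j}P(v)\|_{C^1(\mathcal A)}\le\eta$.
\item $|T(v,\beta)|\le\eta+C\sum_i\|e_i\|\,|u_i\cdot\hat v|^k$ on $\R^{d+1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may shrink $\mathcal U$ so that $r=1/A$. Take $\rho$ from Proposition~\ref{prop:fourier}, with an accuracy $\eta'$ to be chosen last. For $\chi\in C_c^\infty(-r/2,r/2)$ and $0<\lambda<r/20$, define
\[
T_{\chi,\lambda}(v,\beta)=\int\chi(\beta+\lambda\,\zeta\cdot v)\,d\rho(\zeta).
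\]

\emph{Step 1: properties (a) and (c).} The identity $\chi(t)=\int(t-a)_+\chi''(a)\,da$ gives
\[
\int\chi(\beta(x)+\omega\cdot x)\,d\nu(x)=\int R_\nu(w_0-y\omega,\ b_0+ya)\,\chi''(a)\,da .
\]
For $\omega=\lambda\zeta/\sqrt d$, all parameters on the right lie in $\mathcal U$. Since $\int\chi''=0$, the right side has modulus at most $\|\chi''\|_1\|R_\nu\|_{\mathcal U}$. Integrating against $\rho$ proves (a) for $T_{\chi,\lambda}$.

Write $\chi(a)=\int\tilde\chi(\tau)e^{\ii\tau a}d\tau$. Then $T_{\chi,\lambda}=\int\tilde\chi(\tau)e^{\ii\tau\beta}\widehat\rho(\tau\lambda v)\,d\tau$. Up to an error $C_\chi\eta'$ in $C^1(\R^{d+1})$, this equals $P(v)H(\|v\|^2,\beta)$, where
\[
H(t,\beta)=\int\tilde\chi(\tau)(\lambda\tau)^{k+1}e^{\ii\tau\beta-2\lambda^2\tau^2t}\,d\tau .
\]
The function $H$ and each of its derivatives are bounded for $t\ge0$, and so is $t^{(k+1)/2}H$. The last fact gives $|PH|\le C_\chi\sum_i\|e_i\||u_i\cdot\hat v|^k$, which is (c) with $C_\chi\eta'$ in place of $\eta$.

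\emph{Step 2: the effect of lifting.} Let $\sigma_1=\operatorname{tr}\Sigma/d\in[0,A]$, $\sigma_2=w_0^\top\Sigma w_0\in[0,A^3]$, and $G'=G/\sqrt d$. Suppose $\|v\|\le2A+1$. By Lemma~\ref{lem:power},
\[
|P(v+G')-P(v)|\le C(1+\|G'\|)^k\max_i\bigl(|u_i\cdot G'|+|e_i\cdot G'|\bigr),
\]
and the right side has mean $O(\sqrt{\log d/d})$. Also, $\|v+G'\|^2-\|v\|^2-\sigma_1$ has $L^2$ norm $O(d^{-1/2})$. Therefore $(PH)^\Sigma-P(v)H_{\chi,\lambda}(\|v\|^2,\beta)\to0$ uniformly as $d\to\infty$, where
\[
H_{\chi,\lambda}(t,\beta)=\E H(t+\sigma_1,\beta-y\,w_0\cdot G)=(-\ii\lambda)^{k+1}\int\chi(a)\,\phi_V^{(k+1)}(\beta-a)\,da .
\]
Here $\phi_V$ is the centered normal density with variance $V=4\lambda^2(t+\sigma_1)+\sigma_2$. Since $k-2\ge k_0$, Lemma~\ref{lem:power} bounds the second directional derivatives of both terms of the difference. By Landau's inequality, the convergence holds in $C^1(\mathcal A)$.

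\emph{Step 3: approximating the weight.} Let $J=[1/(4A^2),4A^2]$. Consider the Banach space of $C^1$ functions on $J\times\R$ that vanish at infinity together with their gradients. We claim that $\kappa(\beta)t^{-j/2}$ lies in the closed span of the $H_{\chi,\lambda}$.

Let $\Lambda$ be a continuous functional that annihilates this span. Represent $\Lambda$ by three finite measures acting on a function and its two first derivatives. This extends $\Lambda$ to all functions of finite $C^1$ norm. The function
\[
\Theta(\lambda,a)=\Lambda\bigl[\phi_V^{(k+1)}(\beta-a)\bigr]
\]
is real analytic on $(0,\infty)\times\R$. Indeed, in a complex neighborhood of any point, $\operatorname{Re}(1/V)$ is bounded below uniformly in $t\in J$, so the integrands are holomorphic and uniformly bounded. Since $\Theta$ vanishes on $(0,r/20)\times(-r/2,r/2)$, it vanishes everywhere.

Taking the Fourier transform in $a$ gives $\tau^{k+1}\Lambda[e^{\ii\tau\beta-\tau^2V/2}]=0$ for all $\tau$ and all $\lambda>0$. Hence $\Lambda[e^{\ii\tau\beta-\varrho t}]=0$ for all $\tau\ne0$ and $\varrho>0$. Integrating against $\tilde\kappa(\tau)\varrho^{j/2-1}\,d\tau\,d\varrho$ yields $\Lambda[\kappa(\beta)t^{-j/2}]=0$. The claim follows from the Hahn--Banach theorem.

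\emph{Step 4: conclusion.} Since $\|P\|_{C^1(\mathcal A)}\le C$, some finite combination of the functions $PH_{\chi,\lambda}$ approximates the target in (b) to within $\eta/3$, for every $P$. This combination has error at most $\eta/2$ for all nearby $(\sigma_1,\sigma_2)$. By compactness, finitely many combinations serve for all $\Sigma$, $\theta_0$ and $d$. Let $T$ be the real part of the corresponding combination of the $T_{\chi,\lambda}$. Taking $\eta'$ small and then $d$ large gives (a), (b) and (c).
\end{proof}

\subsection{Recovery of the Observations}

For datasets of equal size, the Wasserstein distance is
\[
\mathcal W(X,X')=\min_\pi\frac1n\sum_i\|x_i-x'_{\pi(i)}\|,
\]
where $\pi$ ranges over permutations. An observation very far from the margin of the anchor may have no effect on the risk in $\mathcal U$. We therefore let $f_M$ be the fraction of indices with $|\beta(x_i)|>M$. By \eqref{eq:regular}, $n^{-1}\sum_i(w_0\cdot x_i)^2\le A^5$, so $f_M\le C/M^2$ with $C$ depending only on $A$.

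\begin{theorem}[Stability of the data]\label{thm:stab}
Let $X$ and $X'$ be regular datasets of size $n$, lifted with the same $\Sigma$. For every fixed $M\ge1$,
\begin{equation}\label{eq:local}
\mathcal W(X,X')\le C_M\sqrt n\,\|R_X-R_{X'}\|_{\mathcal U}+5A\sqrt d\,f_M .
\end{equation}
In particular, if $w_0=0$, then
\begin{equation}\label{eq:lip}
\mathcal W(X,X')\le C\sqrt n\,\|R_X-R_{X'}\|_{\mathcal U}.
\end{equation}
\end{theorem}

\begin{proof}
Use primes for quantities attached to $X'$. Two unit vectors whose inner products with a third both exceed $0.9$ in absolute value have an inner product exceeding $0.6$ in absolute value. Hence the pairs $(i,j)$ with $|u_i\cdot u_j'|>0.9$ form a partial matching. Extend it to a bijection and relabel $X'$, so that $|u_i\cdot u'_j|\le0.9$ whenever $i\ne j$. Write $\xi_i=\xi(x_i)=(v_i,\beta_i)$ and
\[
D_i=\|v_i-v_i'\|+\min(1,|\beta_i-\beta_i'|)\le2A+1 .
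\]

Fix $\kappa\in C_c^\infty(\R)$ equal to $1$ on $[-M,M]$. Fix a smooth, bounded, nondecreasing $\varphi$ equal to the identity on $[-M-1,M+1]$. Let $e_i$ be a unit vector with $e_i\cdot(v_i-v_i')=\|v_i-v_i'\|$, and let $\varsigma_i=\operatorname{sign}(\beta_i-\beta_i')$. When $|\beta_i|\le M$, put
\[
\Psi_i(v,\beta)=\kappa(\beta)\,(u_i\cdot\hat v)^k\Bigl[e_i\cdot(v-v_i')+\varsigma_i\bigl(\varphi(\beta)-\varphi(\beta_i')\bigr)\Bigr],
\]
and otherwise put $\Psi_i=0$. Then
\begin{equation}\label{eq:own}
\Psi_i(\xi_i')=0,\qquad\Psi_i(\xi_i)\ge D_i\,\mathbf 1\{|\beta_i|\le M\}.
\end{equation}

Let $O_j=\{(v,\beta)\in\mathcal A:|u_i\cdot\hat v|\le0.9\text{ for all }i\ne j\}$. This set contains both $\xi_j$ and $\xi_j'$. By Lemma~\ref{lem:power},
\[
\Bigl\|\sum_{i\ne j}\Psi_i\Bigr\|_{C^1(O_j)}\le C_M\,k\,(0.9)^{k-1-k_0},
\]
with $C_M$ independent of $k$. Fix $k\ge k_0+3$ so that this is at most $1/(32A)$.

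The sum $\sum_i\Psi_i$ is a combination, with bounded coefficients, of three targets of Proposition~\ref{prop:test}, each with radial factor $\|v\|^{-k}$. The terms containing $e_i\cdot v$ have exponent $k$ and weight $\kappa$. The terms containing $\varphi(\beta)$ have exponent $k-1$, vectors $\varsigma_iu_i$, and weight $\kappa\varphi$. The remaining terms have exponent $k-1$, vectors that are bounded multiples of $u_i$, and weight $\kappa$. We obtain a function $T$ that satisfies (a) and
\[
\Bigl\|T^\Sigma-\sum_i\Psi_i\Bigr\|_{C^1(\mathcal A)}\le\frac1{32A}.
\]

Consequently $E_j=T^\Sigma-\Psi_j$ satisfies $\|E_j\|_{C^1(O_j)}\le1/(16A)$. We claim that
\begin{equation}\label{eq:cross}
|E_j(\xi_j)-E_j(\xi_j')|\le D_j/2 .
\end{equation}
If $D_j\ge1/(4A)$, this follows from the bound on $|E_j|$. Otherwise the segment from $\xi_j$ to $\xi_j'$ has length at most $D_j$. Each of its points $(v,\beta)$ lies in $\mathcal A$ and satisfies $\|\hat v-u_j\|\le2\|v-v_j\|/\|v_j\|\le1/2$. The segment therefore lies in $O_j$, and \eqref{eq:cross} follows from the gradient bound.

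Combining \eqref{eq:own}, \eqref{eq:cross} and property (a) with $\nu=\mu_X-\mu_{X'}$ gives
\[
\frac1{2n}\sum_jD_j-(2A+1)f_M\le\frac1n\sum_j\bigl(T^\Sigma(\xi_j)-T^\Sigma(\xi_j')\bigr)\le C_M\sqrt{n/d}\,\|R_X-R_{X'}\|_{\mathcal U}.
\]
Multiplying by $2\sqrt d$ proves \eqref{eq:local}. If $w_0=0$, then $f_{A+1}=0$, which gives \eqref{eq:lip}.
\end{proof}

The theorem applies to summaries of any form, because it uses only the function that the summary encodes.

\begin{corollary}[Reconstruction]\label{cor:rec}
For every $\eta>0$ there is $c>0$ with the following property. Suppose a function $\widetilde R$ on $\mathcal U$ satisfies $\|\widetilde R-R_X\|_{\mathcal U}\le c\sqrt{d/n}$. Let $X'$ be any regular dataset of size $n$ that satisfies the same inequality. Then, after relabeling,
\[
\|x_i'-x_i\|\le\eta\|x_i\|\quad\text{for at least $(1-\eta)n$ indices $i$.}
\]
\end{corollary}

\begin{proof}
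Choose $M$ large and then $c$ small so that \eqref{eq:local} gives $\mathcal W(X,X')\le\eta^2\sqrt d/A$. Apply Markov's inequality, using $\|x_i\|\ge\sqrt d/A$.
\end{proof}

Such an $X'$ exists, since $X$ is one. A recipient who knows $n$ and $\Sigma$ can therefore recover almost all observations by searching for a consistent dataset. By \eqref{eq:score}, a gradient discrepancy below a small multiple of $\sqrt{d/n}$ has the same consequence.

\begin{remark}[Cram\'er--Wold form]
Take $\Sigma=0$ and let $\mathcal U$ be the unit ball. The hinge is $1$-Lipschitz, so \eqref{eq:lip} implies that regular datasets satisfy
\[
\mathcal W(X,X')\le C\sqrt n\,\max_{\|w\|=1}\mathcal W\bigl((w\cdot x_i)_i,\,(w\cdot x_i')_i\bigr).
\]
\end{remark}

\subsection{The Number of Clouds}

An \emph{$N$-cloud summary} is a measure $\nu=\sum_{l=1}^N\alpha_l\nu_l$, where $\sum_l|\alpha_l|\le A$ and each $\nu_l$ is a log-concave probability measure, possibly degenerate. This includes points, Gaussians with arbitrary means and covariances, and uniform measures on convex bodies. In particular, it includes the clouded mean and score-matching representatives of any partition of the group.

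We use two standard facts about a log-concave random vector $V$. Borell's lemma states that $(\E\,\mathsf n(V)^q)^{1/q}\le Cq\,\E\,\mathsf n(V)$ for every seminorm $\mathsf n$ and every $q\ge1$ (Borell, 1974). The Carbery--Wright inequality, applied to the polynomial $\|x\|^2$, states that $\Pr(\|V\|\le t)\le Ct$ when $\E\|V\|^2=1$ (Carbery and Wright, 2001). Both constants are absolute.

\begin{lemma}[A cloud aligns with few observations]\label{lem:own}
For every $\eta>0$ there is $K$ such that every log-concave vector $V$ admits a set $I$ of at most $K$ indices with
\[
\sum_{i\notin I}\E|u_i\cdot\hat V|^{k_0+1}\le\eta .
\]
\end{lemma}

\begin{proof}
The case $V=0$ is trivial, so normalize $\E\|V\|^2=1$. Put $a_i=(\E(u_i\cdot V)^2)^{1/2}$. Jensen's inequality, Lemma~\ref{lem:power} and Borell's lemma give
\[
\sum_ia_i^{k_0}\le3\,\E\|V\|^{k_0}\le C .
\]
Thus $I=\{i:a_i>\tau\}$ has at most $C\tau^{-k_0}$ elements. Split the expectation according to whether $\|V\|\le t$. Use Lemma~\ref{lem:power} and the Carbery--Wright inequality on the first part, and Borell's lemma on the second. This yields
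\[
\sum_{i\notin I}\E|u_i\cdot\hat V|^{k_0+1}\le Ct+Ct^{-k_0-1}\sum_{i\notin I}a_i^{k_0+1}\le Ct+C\tau\,t^{-k_0-1}.
\]
Choose $t$ small and then $\tau$ small.
\end{proof}

\begin{theorem}[Lower bound for frozen clouds]\label{thm:cloud}
There is $c>0$, depending only on $A$, such that for every regular $X$ and every $N$-cloud summary $\nu$ with $N\le cn$,
\[
\|R_X-R_\nu\|_{\mathcal U}\ge c\sqrt{d/n}\qquad\text{and}\qquad\sup_{\mathcal U}\|S_X-S_\nu\|\ge c\sqrt{d/n}.
\]
\end{theorem}

\begin{proof}
Choose $M$, depending only on $A$, with $f_M\le1/4$. Choose a nonnegative $\kappa\in C_c^\infty(\R)$ equal to $1$ on $[-M,M]$. Fix an odd $k\ge k_0+2$, and set $j=k+1$ and $\eta=1/(32A)$. Let $C_1$ be the constant of Proposition~\ref{prop:test} for these choices.

Apply Lemma~\ref{lem:own} with tolerance $\eta/C_1$ to each cloud. Let $I_*$ consist of the indices that belong to none of the resulting sets. If $N\le n/(2K)$, then $|I_*|\ge n/2$. Take $T$ from Proposition~\ref{prop:test} with $e_i=u_i$ for $i\in I_*$ and $e_i=0$ otherwise.

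The target in (b) is $\kappa(\beta)\sum_{i\in I_*}(u_i\cdot\hat v)^{k+1}$. It is nonnegative, and it is at least $1$ at $\xi(x_i)$ for at least $n/4$ indices. Hence $\int T\circ\xi\,d\mu_X\ge1/4-\eta$. On the other hand, (c) gives
\[
\Bigl|\int T\circ\xi\,d\nu\Bigr|\le\sum_l|\alpha_l|\Bigl(\eta+C_1\cdot\frac\eta{C_1}\Bigr)\le\frac1{16}.
\]
Property (a) now yields $1/8\le C_1\sqrt{n/d}\,\|R_X-R_\nu\|_{\mathcal U}$. The score bound follows from \eqref{eq:score}.
\end{proof}

\begin{corollary}[Clouds and points have the same minimax rate]\label{cor:minimax}
For $d\le N\le d^{A-1}$,
\[
c\sqrt{d/N}\ \le\ \sup_{X\text{ regular}}\ \inf_{\nu\text{ an $N$-cloud summary}}\|R_X-R_\nu\|_{\mathcal U}\ \le\ C\sqrt{d/N}.
\]
The upper bound is attained by $N$ equally weighted points.
\end{corollary}

\begin{proof}
For the lower bound, apply Theorem~\ref{thm:cloud} to a regular dataset of size $\lceil N/c\rceil$. For the upper bound, let $\nu$ be the empirical measure of $N$ independent draws from $\mu_X$. The change in the hinge loss from $\theta_0$ to $\theta$ is a $1$-Lipschitz function of $(\theta-\theta_0)\cdot(x,1)$ that vanishes at zero. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991) give
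\[
\E\|R_X-R_\nu\|_{\mathcal U}\le4r\Bigl(\frac1N\int(\|x\|^2+1)\,d\mu_X\Bigr)^{1/2}\le C\sqrt{d/N}.\qedhere
\]
\end{proof}

\section{Gaussian Benchmark}

We now test the bounds on a model in which matching constructions can be analyzed. In this section, $x_1,\dots,x_n$ are independent $\mathcal N(0,I)$ vectors with $d\le n\le d^A$, the matrix $\Sigma$ is deterministic, and $\mathcal U$ is the unit ball about the origin.

\subsection{Sharpness of the Threshold}

\begin{lemma}[Uniform score fluctuations]\label{lem:emp}
Let $Y_1,\dots,Y_n$ be independent copies of a Gaussian vector $Y$ of dimension at most $3d$, with $\|\E YY^\top\|\le C$. Then, with $\mathcal H$ ranging over halfspaces,
\[
\E\sup_{\|a\|\le1,\ \mathcal H}\Bigl|\frac1n\sum_i(a\cdot Y_i)\mathbf 1_{\mathcal H}(Y_i)-\E\,(a\cdot Y)\mathbf 1_{\mathcal H}(Y)\Bigr|\le C'\sqrt{d/n}.
\]
\end{lemma}

\begin{proof}
Symmetrize, condition on the sample, and put $\Xi=\|n^{-1}\sum_iY_iY_i^\top\|^{1/2}$. For $0<t\le1$, take a $t$-net of the unit ball. Under any probability measure, halfspaces have an $L^2$ $t$-net of size $(C/t)^{Cd}$ (Haussler, 1995). For each $a$ in the first net, apply this to the measure with weights proportional to $(a\cdot Y_i)^2$. The whole class is then covered by $(C/t)^{Cd}$ empirical $L^2$ balls of radius $2t\Xi$. Dudley's entropy integral bounds the conditional expectation by $C\Xi\sqrt{d/n}$. Finally, $\E\Xi\le C$ because $n\ge d$.
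\end{proof}

Let $X^*$ be an independent copy of $X$. For $0\le\alpha\le\pi/2$, the rotated dataset $X^\alpha=X\cos\alpha+X^*\sin\alpha$ is again a standard Gaussian sample.

\begin{proposition}[Matching upper bounds]\label{prop:sharp}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The single cloud $\nu_0=\mathcal N(0,I+\Sigma)$ satisfies $\E\sup_{\mathcal U}\|S_X-S_{\nu_0}\|\le C\sqrt{d/n}$.
\item We have $\E\|R_X-R_{X^\alpha}\|_{\mathcal U}\le C\alpha\sqrt{d/n}$, while $\mathcal W(X,X^\alpha)\ge c\alpha\sqrt d$ with probability tending to one.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $G_i\sim\mathcal N(0,\Sigma)$ be independent. The lifted score is the average over the $G_i$ of the unlifted score of the points $x_i+G_i$. Part (a) follows from Jensen's inequality and Lemma~\ref{lem:emp} with $Y_i=(x_i+G_i,1)$.

For (b), the velocity $\dot x_i^t=-x_i\sin t+x_i^*\cos t$ is standard Gaussian and independent of $x_i^t$. We have
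\[
R_{X^\alpha}(\theta)-R_X(\theta)=-y\int_0^\alpha\E_G\,\frac1n\sum_i(w\cdot\dot x_i^t)\,\mathbf 1\{y(w\cdot(x_i^t+G_i)+b)<1\}\,dt .
\]
Each summand has mean zero. Lemma~\ref{lem:emp} with $Y_i=(x_i^t+G_i,\dot x_i^t)$ gives the first claim. Each difference $x_i-x_j^\alpha$ is a centered spherical Gaussian with coordinate variance at least $2-2\cos\alpha\ge c\alpha^2$. A union bound over the $n^2$ pairs gives the second claim.
\end{proof}

Part (b) shows that the factor $\sqrt n$ in \eqref{eq:lip} is optimal at every scale $\alpha$. Part (a) shows that Corollary~\ref{cor:rec} has the right order, since $\nu_0$ does not depend on the sample. Together with Theorem~\ref{thm:cloud}, it also shows that with probability at least $0.9$, the best $N$-cloud error is of order $\sqrt{d/n}$ simultaneously for all $1\le N\le cn$. This holds for both the risk and the score, whereas the error is zero at $N=n$.

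\subsection{Communication Cost}

Let $\mathsf B(\delta)$ be the least number of bits that describes $R_X$ to accuracy $\delta$ with probability at least $2/3$. Formally, it is the least integer $B\ge0$ for which some fixed list of $2^B$ functions contains, with that probability, a function $\widetilde R$ with $\|\widetilde R-R_X\|_{\mathcal U}\le\delta$.

\begin{theorem}[Bit complexity of the lifted risk]\label{thm:bits}
There are constants $C_0$ and $C$ such that $\mathsf B(\delta)=0$ for $\delta\ge C_0\sqrt{d/n}$, and
\[
\Bigl|\,\mathsf B(\delta)-nd\log_2\frac{\sqrt{d/n}}\delta\,\Bigr|\le Cnd\qquad\text{for }0<\delta<C_0\sqrt{d/n}.
\]
\end{theorem}

\begin{proof}
The first assertion follows from Proposition~\ref{prop:sharp}(a), \eqref{eq:score} and Markov's inequality.

\emph{Lower bound.} For each listed function that is within $\delta$ of the risk of some regular dataset of size $n$, select one such dataset. Put $\alpha=2C\delta\sqrt{n/d}$, with $C$ from \eqref{eq:lip}. With probability at least $1/2$, the sample $X$ is regular and some listed function is within $\delta$ of $R_X$. In that case $\mathcal W(X,X')\le\alpha\sqrt d$ for a selected $X'$.

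For a fixed point $x'$ and $t=\sqrt d/\alpha$,
\[
\E e^{-t\|x_i-x'\|}\le(2\pi)^{-d/2}\,d!\,\operatorname{vol}(B_2^d)\,t^{-d}\le(\sqrt e\,\alpha)^d .
\]
A Chernoff bound and a union bound over $n!\le e^{nd/2}$ permutations give
\[
\Pr\bigl(\mathcal W(X,X')\le\alpha\sqrt d\bigr)\le(e^2\alpha)^{nd}
\]
for each fixed $X'$. Hence $2^{\mathsf B(\delta)}(e^2\alpha)^{nd}\ge1/2$, which is the lower bound.

\emph{Upper bound.} We use the standard simulation of a channel by rejection sampling. Take $\alpha=c\delta\sqrt{n/d}$, with $c$ so small that $\alpha\le1$ and, by Proposition~\ref{prop:sharp}(b), $\|R_X-R_{X^\alpha}\|_{\mathcal U}\le\delta$ with probability at least $0.9$.

Given $X$, the density of $X^\alpha$ relative to the standard Gaussian measure on $\R^{nd}$ has maximum $(\sin\alpha)^{-nd}\exp(\frac12\sum_i\|x_i\|^2)$. With probability tending to one, this is at most $K=(e/\sin\alpha)^{nd}$. Rejection sampling from a list of $\lceil3K\rceil$ independent Gaussian datasets then succeeds with probability at least $1-e^{-3}$, and the accepted dataset has the conditional law of $X^\alpha$. The overall success probability exceeds $2/3$, so the same is true for some fixed list. Thus $\mathsf B(\delta)\le nd\log_2(1/\alpha)+Cnd$.
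\end{proof}

Below the threshold, each additional bit of accuracy in the risk therefore costs one bit for every coordinate of every observation, up to a bounded total offset per coordinate.

\begin{remark}[Subspace sketches]
For $d^{-(A-1)/2}\le\delta\le c$, taking $n=\lfloor c'd/\delta^2\rfloor$ with $c'$ small gives $\mathsf B(\delta)=\Omega(d^2/\delta^2)$. Now let $\Sigma=0$. A sketch that approximates $\sum_i|(x_i,1)\cdot\theta|$ to relative error $\delta$ for all $\theta$, together with $O(d\log d)$ bits for the sample mean, determines $R_X$ on $\mathcal U$ to accuracy $O(\delta)$. Rounding the entries to $O(\log d)$ bits does not affect this. In this range of $\delta$, the factor $\log^4(1/\delta)$ in the $\ell_1$ sketching bound of Li (2026) can thus be removed, with a constant depending on $A$.
\end{remark}

\section{Conclusion and Future Work}

\subsection{Conclusion}

For regular high-dimensional data, frozen summaries of the lifted hinge risk have a threshold at accuracy of order $\sqrt{d/n}$. Above it, sampled points achieve the minimax rate, and for Gaussian data a single cloud reaches the threshold without using the sample. Below it, a summary needs linearly many clouds and determines almost all of the observations. Gaussian lifting and general log-concave clouds change only the constants.

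These statements concern uniform accuracy on a ball of fixed radius. They do not limit the accuracy of an iteration that repeatedly rebuilds its representatives and uses each only near its anchor.

\subsection{Future Work}

First, the reconstruction is by exhaustive search, and we do not know whether an explicit list of clouds can be decoded in polynomial time. Second, our constants are not explicit and depend on the exponent $A$, so the threshold for superpolynomial $n$ is not determined here. Third, it is natural to ask whether Theorem~\ref{thm:cloud} holds for $N\le(1-\eta)n$. Finally, kernel features need not satisfy \eqref{eq:regular}, and the corresponding question for representatives expressed in a shared dictionary remains to be studied.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bickel, P. J., G. Kur, and B. Nadler (2018). Projection pursuit in high dimensions. \emph{Proc. Natl. Acad. Sci. USA} 115.

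Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} 12.

Carbery, A. and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8.

Casey, J. A., B. Wang, and K. Li (2026). Representative learning for distributed support vector machines. arXiv:2611.00641.

Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems} 2.

Diakonikolas, I., D. M. Kane, and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.

Dinur, I. and K. Nissim (2003). Revealing information while preserving privacy. \emph{PODS}.

Doss, N., Y. Wu, P. Yang, and H. H. Zhou (2023). Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.} 51.

Hal\'asz, G. (1981). On Roth's method in the theory of irregularities of point distributions. In \emph{Recent Progress in Analytic Number Theory}, Vol.~2.

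Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69.

Kasiviswanathan, S. P., M. Rudelson, and A. Smith (2013). The power of linear reconstruction attacks. \emph{SODA}.

Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.

Li, K. and B. Wang (2026). Clouded representatives and score matching for distributed quantile regression. arXiv:2611.07273.

Li, Y. (2026). A near-optimal lower bound for $\ell_p$-subspace embeddings. arXiv:2608.14201.

Li, Y., H. Lin, and D. P. Woodruff (2023). The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. \emph{SODA}.

Li, Y., R. Wang, and D. P. Woodruff (2021). Tight bounds for the subspace sketch problem with applications. \emph{SIAM J. Comput.} 50.

Niles-Weed, J. and J. Shkrob (2026). Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.

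Reis, V. and T. Rothvoss (2026). Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147.

\endgroup
\end{document}
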